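\documentclass[11pt]{article}
\usepackage[paper=letterpaper,margin=1in]{geometry}
\usepackage[numbers]{natbib}
\usepackage{times}
\usepackage{paralist}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\rtk}{\mathcal{R}(T,K)}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bR}{\mathbb{R}}

\title{Regret under a Switching Constraint: A Short Proof by Tangent Lines}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit online linear optimization on the Euclidean unit ball when the player must make fewer than $K$ switches in $T$ rounds. Chen, Yu, Lawrence and Karbasi proved that the minimax regret is $\Theta(T/\sqrt K)$, with explicit constants. The difficult part of their theorem is the one-dimensional lower bound $T/\sqrt{2K}$, which they derived from a long analysis of an auxiliary \emph{fugal game}. We give a short, self-contained proof of the whole theorem, with the same constants for all $T$ and $K$. After each switch, our adversary picks one comparator and plays in its favor. The duration of the player's action then cancels from the analysis, and what remains is to intersect a line with a parabola. As a by-product, the same adversary shows that the one-dimensional minimax regret is asymptotic to $\sqrt{2/\pi}\;T/\sqrt K$ when $K$ and $T/K$ both tend to infinity.
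\end{abstract}

\section{Introduction}\label{sec:intro}

An online learner who can rarely revise her decision must choose both what to play and when to change it. The second choice is what makes sharp lower bounds difficult. The player watches the losses arrive, so she can prolong an action that is doing well and abandon one that is not. Chen, Yu, Lawrence and Karbasi~\cite{chen} handled this by optimizing explicitly over the switching times. In this paper we show that this optimization can be avoided.

The game is as follows. Fix integers $n\ge1$ and $1\le K\le T$, and let $\mathcal D$ be the closed Euclidean unit ball of $\bR^n$. In round $t=1,\dots,T$, the player selects $x_t\in\mathcal D$. The adversary sees $x_t$ and reveals $w_t\in\mathcal D$, and the player loses $w_t\cdot x_t$. After $t$ rounds, her regret against a \emph{comparator} $u\in\mathcal D$ is
\[
R_t(u)=\sum_{s=1}^t w_s\cdot(x_s-u)\,,
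\]
an affine function of $u$. Her regret in the game is
\begin{equation}\label{eq:regret}
\max_{u\in\mathcal D}R_T(u)=\sum_{t=1}^T w_t\cdot x_t+\Big\|\sum_{t=1}^T w_t\Big\|\,.
\end{equation}
A \emph{block} is a maximal run of consecutive rounds with the same action. The player must make fewer than $K$ switches, that is, use at most $K$ blocks. The minimax regret is
\[
\rtk=\inf_{x_1}\sup_{w_1}\cdots\inf_{x_T}\sup_{w_T}\ \max_{u\in\mathcal D}R_T(u)\,,
\]
where the infima are restricted to actions that respect this budget.

\section{Related Work}\label{sec:related}

Without a switching constraint, the game is classical. Online gradient descent is due to Zinkevich~\cite{zinkevich}, and the matching lower bound by orthogonal losses to Abernethy, Bartlett, Rakhlin and Tewari~\cite{abrt}. The optimal one-dimensional strategy, based on a random walk, goes back to Cover~\cite{cover}; see also McMahan and Abernethy~\cite{ma}. Batching rounds in order to limit switches appears in~\cite{merhav,arora}.

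The closest work is that of Chen et al.~\cite{chen}, whose main theorem we reprove. In one dimension they give two arguments. A direct one yields the weaker bound $T/(2\sqrt K)$. The one that yields $T/\sqrt{2K}$, in their Appendix~C, relaxes the game to real block lengths and derives a recursion for its normalized value. It then evaluates the resulting inf--max--inf operator in closed form on certain piecewise quadratic functions $a_k$, and compares the result with $a_{k+1}$. We know of no other proof of this bound. Altschuler and Talwar~\cite{at} had treated finite action sets. Later work considers other models, such as oblivious adversaries and strongly convex losses~\cite{sk}, or a budget on total movement~\cite{wang}.

Our one-dimensional argument takes two things from~\cite{chen}. The adversary changes its loss only when the player switches, and our functions $c_k$ are dual to their functions $a_k$, in the sense that $a_k(z)=\max_{|u|\le1}(zu+c_k(u))$. Duality between potentials and comparator-dependent regret bounds is itself a standard tool; see, for example,~\cite{mo,zr}. What we add is the observation that on the dual side the block length drops out, together with the lemma that completes the induction there.

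\section{Contributions}\label{sec:contrib}

Our main contribution is a simpler proof of the following result.

\begin{theorem}[{Minimax regret; \cite[Theorem 1]{chen}}]\label{thm:main}
For all integers $1\le K\le T$:
\begin{compactenum}[(a)]
\item if $n=1$, then $\frac{T}{\sqrt{2K}}\le\rtk\le\left\lceil\frac TK\right\rceil\sqrt{\frac{2(K+1)}{\pi}}\le2\sqrt{\frac2\pi}\frac{T}{\sqrt K}$;
\item if $n>1$, then $\frac{T}{\sqrt K}\le\rtk\le\left\lceil\frac TK\right\rceil\sqrt K\le\frac{2T}{\sqrt K}$.
\end{compactenum}
\end{theorem}

The new argument is in Section~\ref{sec:oned}, where one lemma and one potential inequality replace the analysis of the fugal game. The lower bound for $n>1$ (Section~\ref{sec:highd}) and the upper bounds (Section~\ref{sec:upper}) follow known lines. We prove them in full, so that the only outside result used for Theorem~\ref{thm:main} is Wallis's inequality $\binom{2q}{q}4^{-q}\le1/\sqrt{\pi q}$ for integers $q\ge1$.

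The factor $1/\sqrt2$ in part (a) is the largest that is valid for every $K$, because of the case $K=2$~\cite{chen}. For large $K$ and $T/K$, part (a) places the constant between $1/\sqrt2\approx0.707$ and $\sqrt{2/\pi}\approx0.798$. Our adversary also closes this gap.

\begin{prop}[Asymptotic constant in one dimension]\label{prop:asym}
Let $n=1$. For every $\varepsilon>0$ there is a $K_0$ such that $\rtk\ge(\sqrt{2/\pi}-\varepsilon)\,T/\sqrt K$ whenever $T\ge K\ge K_0$. Consequently, $\rtk\sqrt K/T\to\sqrt{2/\pi}$ as $K\to\infty$ and $T/K\to\infty$.
\end{prop}

This is proved in Section~\ref{sec:asym} and is not needed for Theorem~\ref{thm:main}.

\section{Lower Bound}\label{sec:lower}

In both cases below, the adversary chooses a unit vector in the first round of each block, after seeing the player's action, and repeats it until the block ends.

\subsection{Dimension $n>1$}\label{sec:highd}

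Here the adversary can move orthogonally to its past losses, as in~\cite{abrt,chen}.

\begin{prop}[Lower bound, $n>1$]\label{prop:highd}
If $n>1$, then $\rtk\ge T/\sqrt K$.
\end{prop}

\begin{proof}
When a block begins with action $x$, choose a unit vector $w$ orthogonal to the sum of all earlier loss vectors. Replacing $w$ by $-w$ if necessary, we have $w\cdot x\ge0$. The first term of \eqref{eq:regret} is therefore nonnegative. If the block lengths are $M_1,\dots,M_N$, where $N\le K$, then Pythagoras and Cauchy--Schwarz give $\|\sum_t w_t\|^2=\sum_i M_i^2\ge T^2/K$.
\end{proof}

\subsection{Dimension $n=1$}\label{sec:oned}

\begin{prop}[Lower bound, $n=1$]\label{prop:oned}
If $n=1$, then $\rtk\ge T/\sqrt{2K}$.
\end{prop}

On $I=[-1,1]$, define
\[
c_0(u)=2,\qquad c_1(u)=1-|u|,\qquad c_k(u)=\frac{1-u^2}{\sqrt{2k}}\quad(k\ge2)\,.
\]
When $k$ blocks remain, our potential will credit the comparator $u$ with $c_k(u)$ for each round still to be played. (The value of $c_0$ is only a convenience, since no rounds remain after the last block.) While the player stays at $x$, the adversary can raise the regret against $u$ by $|x-u|$ per round. So each remaining round is worth $|x-u|$ if it falls in the current block, and $c_{k-1}(u)$ if it comes later. The next lemma finds a comparator for which \emph{both} amounts are large enough, so that the time of the next switch is irrelevant.

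Say that an affine function $L$ \emph{supports} $c_k$ if $L\ge c_k$ on $I$, with equality at some point of $I$.

\begin{lemma}[Choice of comparator]\label{lem:key}
Let $k\ge1$ and let $L$ support $c_k$. For every $x\in I$ there is a $u\in I$ with
\[
L(u)\le|x-u|\qquad\text{and}\qquad L(u)\le c_{k-1}(u)\,.
\]
\end{lemma}

\begin{proof}
If $L$ touches $c_k$ at an endpoint of $I$, then $L$ vanishes there, and we take $u$ to be that endpoint. Assume it does not, and let $y\in(-1,1)$ be a point of contact. It suffices to find two points $u_\pm=m\pm r$ such that
\begin{equation}\label{eq:pair}
u_\pm\in I,\qquad L(u_\pm)\le c_{k-1}(u_\pm),\qquad L(m)\le r\,.
\end{equation}
Indeed, then $L(u_+)+L(u_-)=2L(m)\le2r\le|x-u_+|+|x-u_-|$, so one of the two points works.

\smallskip\noindent\emph{Case $k=1$.} We have $y=0$, since otherwise $L$ would agree with $c_1$ on half of $I$, including an endpoint. Take $m=0$ and $r=1$. Then $L(m)=1$, and the values $L(\pm1)$ are nonnegative with sum $2$, so \eqref{eq:pair} holds.

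\smallskip
For $k\ge2$, put $h=1/\sqrt{2k}\le1/2$. The line $L$ is the tangent to $h(1-u^2)$ at $y$:
\begin{equation}\label{eq:tangent}
L(u)=h(1+y^2-2yu)\ge h(1-u^2)\qquad(u\in\bR)\,.
\end{equation}

\noindent\emph{Case $k=2$.} Take $m=y/2$ and $r=1/2$. Then $L(m)=1/2$ and $L(u_\pm)=(1\mp y)/2=1-|u_\pm|$, so \eqref{eq:pair} holds.

\smallskip\noindent\emph{Case $k\ge3$.} Intersect $L$ with a slightly taller parabola: let $u_\pm=m\pm r$ be the roots of
\begin{equation}\label{eq:quad}
L(u)=\frac{h}{1-h^2}\,(1-u^2)\,.
\end{equation}
Completing the square gives
\[
m=(1-h^2)y,\qquad r=\sqrt{(1-y^2)h^2+y^2h^4}\,.
\]
Comparing \eqref{eq:quad} with \eqref{eq:tangent} shows that $1-u_\pm^2\ge0$, so $u_\pm\in I$. Next, $L(u_\pm)\le c_{k-1}(u_\pm)$ because $\frac{h}{1-h^2}=\frac{\sqrt{2k}}{2k-1}\le\frac1{\sqrt{2k-2}}$. Finally, concavity of the square root and $2h\le1$ give
\[
r\ \ge\ (1-y^2)h+y^2h^2\ \ge\ (1-y^2)h+2y^2h^3\ =\ L(m)\,.\qedhere
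\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:oned}]
Consider the potential
\[
\Phi(t,k)=\max_{u\in I}\big[R_t(u)+(T-t)\,c_k(u)\big]\,.
\]
Suppose that a block begins in round $t+1\le T$ with action $x$, and that $k\ge1$ blocks of the budget remain, including this one. By the definition of $\Phi$, the affine function
\[
L(u)=\frac{\Phi(t,k)-R_t(u)}{T-t}
\]
supports $c_k$. The adversary takes $u$ from Lemma~\ref{lem:key} and, throughout the block, plays a sign $w\in\{-1,1\}$ with $w(x-u)=|x-u|$. Whatever the length $M\le T-t$ of the block turns out to be,
\begin{align*}
\Phi(t+M,k-1)&\ge R_t(u)+M|x-u|+(T-t-M)\,c_{k-1}(u)\\
&\ge R_t(u)+(T-t)L(u)=\Phi(t,k)\,.
\end{align*}
Thus the potential does not decrease from block to block. At time $T$ it equals the regret, however many blocks are unused. Hence the regret is at least $\Phi(0,K)=T\,c_K(0)\ge T/\sqrt{2K}$.
\end{proof}

\section{Upper Bound}\label{sec:upper}

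As in~\cite{chen}, we batch the rounds and run an unconstrained strategy on the batches. We use gradient descent~\cite{zinkevich} for part (b) and Cover's strategy~\cite{cover} for part (a).

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:main}]
Let $b=\lceil T/K\rceil$, and append zero losses so that there are $K$ batches of $b$ rounds. Let $g_i\in\mathcal D$ be the average loss vector in batch $i$. Throughout that batch the player uses one action $z_i$, determined by $g_1,\dots,g_{i-1}$. She makes fewer than $K$ switches, and her regret is $bQ$, where
\[
Q=\max_{u\in\mathcal D}\sum_{i=1}^K g_i\cdot(z_i-u)\,.
\]

\noindent\emph{Dimension $n>1$.} Let $\eta=1/\sqrt K$ and $z_1=0$, and let $z_{i+1}$ be the projection of $z_i-\eta g_i$ onto $\mathcal D$. For every $u\in\mathcal D$,
\[
\|z_{i+1}-u\|^2\le\|z_i-u\|^2-2\eta\,g_i\cdot(z_i-u)+\eta^2\,.
\]
Summing over $i$ gives $Q\le(1+K\eta^2)/(2\eta)=\sqrt K$.

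\smallskip\noindent\emph{Dimension $n=1$.} Let $S_j$ be a sum of $j$ independent uniform signs. The function $V_j(s)=\bE|s+S_j|$ is convex and $1$-Lipschitz. In batch $i$, with $s=g_1+\dots+g_{i-1}$ and $j=K-i$, play
\[
z_i=\tfrac12\big(V_j(s-1)-V_j(s+1)\big)\in I\,.
\]
The convex function $g\mapsto gz_i+V_j(s+g)$ equals $V_{j+1}(s)$ at both $g=1$ and $g=-1$. Hence $g_iz_i\le V_{j+1}(s)-V_j(s+g_i)$, and summing over $i$ gives $Q\le V_K(0)=\bE|S_K|$.

To bound this, note that $\bE|S_{j+1}|=\bE|S_j|+\bP(S_j=0)$. The numbers $p_i=\bP(S_{2i}=0)=\binom{2i}{i}4^{-i}$ satisfy $p_i=2(i+1)p_{i+1}-2ip_i$. With $q=\lceil K/2\rceil$, Wallis's inequality gives
\[
\bE|S_K|=\sum_{i=0}^{q-1}p_i=2q\,p_q\le\sqrt{\frac{4q}{\pi}}\le\sqrt{\frac{2(K+1)}{\pi}}\,.
\]

\noindent\emph{Rounding.} We have $b(K+1)\le2T$. For $b=1$ this holds because $T=K$. For $b\ge2$ it follows from $T\ge(b-1)K+1$, which gives $2T-b(K+1)\ge(b-2)(K-1)\ge0$. Therefore $b\sqrt K\le b\sqrt{K+1}\le2T/\sqrt K$, which proves the last inequality in both parts.
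\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\begin{remark}[Convex losses]
Suppose that the action set is compact and convex with diameter $D$, and that the losses $f_t$ are convex with gradients of norm at most $G$. With $w_t=\nabla f_t(x_t)$ we have $f_t(x_t)-f_t(u)\le w_t\cdot(x_t-u)$. The gradient descent calculation, from any starting point and with $\eta=D/(G\sqrt K)$, then bounds the regret by $DGb\sqrt K\le2DGT/\sqrt K$. This is the $O(T/\sqrt K)$ bound of~\cite{chen} for general convex losses.
\end{remark}

\section{Exact Asymptotic Constant}\label{sec:asym}

The potential argument of Section~\ref{sec:oned} gives $\rtk\ge T\,c_K(0)$ for any continuous functions $c_k$ that satisfy Lemma~\ref{lem:key}. We now replace the parabola by the Gaussian isoperimetric profile, which also governs the maximal variation of a bounded martingale in the work of Mertens and Zamir~\cite{mz}.

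\begin{proof}[Proof of Proposition~\ref{prop:asym}]
Let $\gamma$ and $\Gamma$ be the standard normal density and distribution function. For $|u|<1$, put $J(u)=2\gamma(\Gamma^{-1}(\frac{1+u}2))$. Then $J'(u)=-\Gamma^{-1}(\frac{1+u}2)$ and $J''=-1/J$. Also $J$ is even, $J(0)=\sqrt{2/\pi}$, and $J(u)\to0$ as $u\to1$.

Fix $\rho\in(0,1)$ and let $\phi(u)=J(\rho u)-J(\rho)$ on $I$. This function is smooth, vanishes at $\pm1$, is positive in between, and satisfies $\phi\,|\phi''|\le\rho^2$. Set
\[
\Lambda=\max_I|\phi'|,\qquad \kappa=\frac{\Lambda^2}{(1-\rho)^2},\qquad h_k=\frac1{\sqrt{k+\kappa}}\,.
\]
Then $h_k\Lambda\le1-\rho$, and so $h_k\phi(u)\le1-|u|$. Keep $c_0$ and $c_1$, and redefine $c_k=h_k\phi$ for $k\ge2$. Thus $c_k\ge h_k\phi$ for all $k\ge1$.

We check Lemma~\ref{lem:key} for these functions. Endpoint contact and the case $k=1$ are unchanged. Let $k\ge2$, write $h=h_k$, and let $L$ be the tangent to $c_k$ at $y\in(-1,1)$. Take $m=y$ and $r=L(y)=h\phi(y)\le1-|y|$, so that the first and third conditions of \eqref{eq:pair} hold. On $[u_-,u_+]$ we have $\phi\ge\phi(y)-\Lambda r\ge\rho\,\phi(y)$, and hence $|\phi''|\le\rho/\phi(y)$. Taylor's theorem now gives the second condition:
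\[
L(u_\pm)\le h\Big(\phi(u_\pm)+\frac{h^2}{2}\rho\,\phi(y)\Big)
\le h\Big(1+\frac{h^2}2\Big)\phi(u_\pm)
\le h_{k-1}\phi(u_\pm)\le c_{k-1}(u_\pm)\,,
\]
where we used $h_{k-1}=h/\sqrt{1-h^2}$. Therefore, for all $T\ge K\ge2$,
\[
\rtk\ge T\,c_K(0)=\Big(\sqrt{2/\pi}-J(\rho)\Big)\frac{T}{\sqrt{K+\kappa}}\,.
\]
Choose $\rho$ with $J(\rho)<\varepsilon$. Since $\kappa$ depends only on $\rho$, the claimed lower bound holds for all large $K$. The limit follows by combining it with the upper bound in Theorem~\ref{thm:main}(a).
\end{proof}

\section{Conclusion}

We have reproved the minimax bounds of Chen, Yu, Lawrence and Karbasi with their exact constants, working directly in the original game. Against a single comparator, both the regret and the credit for future rounds are affine in the length of a block, so the player's best switching times never have to be found. The same argument shows that in one dimension, when $K$ and $T/K$ are large, adaptive switching times gain nothing to leading order over equal batches.

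\end{document}
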